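\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\,\mathrm{tr}}

\title{Splitting an \emph{Arbitrary} Gaussian Graphical Model into Nearly Independent Blocks from a Nearly Linear Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to split $p$ Gaussian variables into blocks that can be modelled separately, while losing as little information as possible. Covariance thresholding splits the graphical lasso exactly, but its partition can lose of order $p^2$ times more than the best one. The maximum likelihood split can need of order $p^2$ samples.
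We show that for \emph{every} covariance matrix, a split within a factor $1+\varepsilon$ of the best, up to an additive $O(p\log^2p/n)$, can be computed from $n$ samples in polynomial time. Nothing is assumed about sparsity, eigenvalues or the existence of true blocks.
When the best loss $\phi$ is bounded, the factor is \emph{exactly one} and the excess loss is $O(\sqrt{\phi\log p/n}+p\log^2p/n)$. This is minimax optimal up to logarithms, and for small $\phi$ the upper bound extends to any fixed number of blocks. A deterministic variant splits the variables along all weak cuts at once.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $x_1,\dots,x_n$ be independent draws from $N(0,\Sigma)$, where $\Sigma$ is an unknown positive definite $p\times p$ matrix, and let $S$ be their sample covariance. The graphical lasso \citep{FHT} estimates $\Sigma^{-1}$ by solving
\begin{equation}\label{eq:gl}
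\min_{\Theta\succ0}\;-\log\det\Theta+\tr(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|.
\end{equation}
\citet{MH} and \citet{WFS} proved that the graph of the solution has the same connected components as the graph with edges $\{|S_{ij}|>\lambda\}$. A large problem can therefore be cut into blocks before any optimization is done. The blocks are also used in their own right, as modules of variables.

This split is exact for the criterion (\ref{eq:gl}). The population graph, however, is usually connected, so any split discards some dependence. For a partition $\cP$ of the variables put
\[
D(\cP)=\tfrac12\Big(\sum_{B\in\cP}\log\det\Sigma_B-\log\det\Sigma\Big),
\]
where $\Sigma_B$ is the principal submatrix on $B$. For any $\Theta\succ0$ that is block diagonal along $\cP$,
\[
\KL\big(N(0,\Sigma)\,\|\,N(0,\Theta^{-1})\big)=D(\cP)+\sum_{B\in\cP}\KL\big(N(0,\Sigma_B)\,\|\,N(0,\Theta_B^{-1})\big).
\]
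Thus $D(\cP)$ is the price of splitting, whatever is done inside the blocks. The lowest price for $r$ nonempty blocks is
\[
\phi_r=\min\{D(\cP):|\cP|=r\}.
\]
For $r=2$ the minimizer is known as the \emph{minimum information partition}.

How close to $\phi_r$ can one get from data? Thresholding need not get close even when $S=\Sigma$. Maximizing the likelihood over splits can fail until $n$ is of order $p^2$, when the whole distribution can be estimated without splitting. We show that $n$ need only be nearly linear in $p$, for every $\Sigma$ and in polynomial time. Up to logarithms, this is the sample size needed to test a single split given in advance.

\subsection{Notations and preliminaries}
We identify a set of indices with the corresponding variables. For disjoint sets $U,V,T$, the conditional mutual information is
\begin{equation}\label{eq:mi}
I(U;V\mid T)=\frac12\log\frac{\det\Sigma_{U\cup T}\det\Sigma_{V\cup T}}{\det\Sigma_T\det\Sigma_{U\cup V\cup T}}=-\frac12\sum_l\log(1-\rho_l^2),
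\end{equation}
where the $\rho_l$ are the canonical correlations of $U$ and $V$ given $T$. It is nonnegative and obeys the chain rule $I(U;V\cup V'\mid T)=I(U;V\mid T)+I(U;V'\mid T\cup V)$.

A \emph{cut} is a partition $\{A,A^c\}$, and we write $f(A)=I(A;A^c)$ for its price. By the chain rule,
\begin{equation}\label{eq:D}
D(\{B_1,\dots,B_r\})=\sum_{a<r}I(B_a;B_{a+1}\cup\dots\cup B_r).
\end{equation}
Hence $\max_af(B_a)\le D\le\sum_{a<r}f(B_a)$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $p$ or $\Sigma$. Running times count operations on real numbers.

Section~\ref{sec:method} gives the procedures, the theorems and related work. Section~\ref{sec:complexity} discusses running time, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:con} concludes. All theorems are proved in Appendix~\ref{sec:proofs}.

\section{Methodology: Thresholding the Chain Rule}\label{sec:method}
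Our procedures start from single variables and merge them into \emph{groups} over $O(\log p)$ rounds. Each round uses a new batch of $N$ observations. Let $U_1,\dots,U_m$ be the current groups, and write $U_{<j}=U_1\cup\dots\cup U_{j-1}$. In place of $S$ we threshold the array
\[
w_{ij}=I(U_i;U_j\mid U_{<j}\setminus U_i)\quad(i\ne j),\qquad w_{ii}=0.
\]
It has two useful properties. If $A$ is any union of groups, then
\begin{equation}\label{eq:rowcol}
\sum_jw_{ij}=f(U_i),\qquad\sum_j\max\{w_{ij}:A\text{ separates }U_i\text{ from }U_j\}\le2f(A).
\end{equation}
The first is the chain rule, and says that a row accounts for all the dependence of its group. The second follows from Lemma~\ref{lem:budget}. The \emph{total} weight across a weak cut may be large, but the column maxima are small. We therefore use one random threshold for a whole column.

Let $\widehat I(U;V\mid T)$ be (\ref{eq:mi}) evaluated at the sample covariance of the batch. Its bias does not depend on $\Sigma$. With $\nu=N-|T|$ and $\psi$ the digamma function, the bias is
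\[
b=\frac12\sum_{l=1}^{|V|}\Big\{\psi\Big(\frac{\nu-l+1}2\Big)-\psi\Big(\frac{\nu-|U|-l+1}2\Big)\Big\}.
\]
Put $\widetilde I=\widehat I-b$. For $\eta\in(0,1/4]$, Lemma~\ref{lem:est} shows that with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:acc}
|\widetilde I-I|\le\eta I+\tau\sqrt{|U||V|},\qquad\tau=\frac{C_1t}{\eta N},
\end{equation}
where $C_1$ is an absolute constant. We take $t=\log(2pM)$, where $M\ge2$ bounds the number of estimates that the procedure can make; this gives $t=O(\log p)$. The estimated weights and their row sums are
\[
\widehat w_{ij}=\frac{\big(\widetilde I(U_i;U_j\mid U_{<j}\setminus U_i)-\tau\sqrt{|U_i||U_j|}\big)_+}{1+\eta},\qquad d_i=\sum_{j\ne i}\widehat w_{ij}.
\]

\paragraph{Random thresholding.} The inputs are the number of blocks $r$ and two integers $K\ge100$ and $k\ge4$. Set $\eta=1/K$, $m_0=8k^2K^2$ and $R=\lceil2^{k+8}K\log p\rceil$. Hold out half of the data, and divide the rest into $R$ equal batches. A \emph{trial} starts from singletons and runs the following round on each batch in turn.
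\begin{enumerate}
\item If $m<m_0$, list every $r$-block partition whose blocks are unions of groups, and end the trial. Otherwise list every partition formed by $r-1$ groups and the union of the others.
\item Normalize the rows: $v_{ij}=\widehat w_{ij}/d_i$ for $j\ne i$, and $v_{ii}=0$. If $d_i=0$, let row $i$ be uniform on $j\neq i$.
\item Divide $1,\dots,m$ into $K$ intervals of nearly equal length, and choose one uniformly at random. Row $i$ is \emph{small} if $|U_i|\le2p/m$, and \emph{active} if it is small and lies in the chosen interval.
\item Independently draw an exponential threshold $\theta_j$ of mean $1/K$ for each column, and a fair bit $\xi_{ij}$ for each entry. Link an active $i$ to $j$ if $v_{ij}>\theta_j$ and $\xi_{ij}=1$. Merge the groups in each connected component of the links.
\end{enumerate}
Run $\lceil e^{3kKR}\log(2p)\rceil$ trials on the same batches. Estimate $D$ for each listed partition by putting $\widetilde I$, computed on the held-out half, into (\ref{eq:D}). Return the partition $\widehat\cP$ with the smallest estimate.

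The following theorem is the main result.

\begin{thm}\label{thm:main}
In each case below there is a constant $C$, depending only on $\varepsilon$, $\Lambda$ or $r$, with the following property. If $n\ge Cp\log p$, random thresholding runs in time polynomial in $n$ and $p$, and the stated bound holds with probability at least $1-1/p$.
\begin{enumerate}
\item[(a)] Let $r=2$, $\varepsilon\in(0,1]$, $K=\lceil100/\varepsilon\rceil$ and $k=4$. For \emph{every} $\Sigma\succ0$,
\[
D(\widehat\cP)\le(1+\varepsilon)\phi_2+C\,\frac{p\log^2p}n.
\]
\item[(b)] Let $r=2$, $\Lambda>0$, $K=\lceil100e^{8\Lambda}\rceil$ and $k=4$. For every $\Sigma\succ0$ with $\phi_2\le\Lambda$,
\begin{equation}\label{eq:sharp}
D(\widehat\cP)\le\phi_r+C\Big(\sqrt{\frac{\phi_r\log p}n}+\frac{p\log^2p}n\Big).
\end{equation}
\item[(c)] Let $3\le r\le p$, $K=100$ and $k=33r^2$. Then (\ref{eq:sharp}) holds for every $\Sigma\succ0$ with $\phi_r\le1/(800r^3)$.
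\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

\begin{rem}
In cases (b) and (c) the proof shows more. If $\phi_r\ge Cp\log^2p/n$, then the list, which has polynomial length, contains an \emph{exact} population minimizer of $D$ with probability at least $1-1/p$. No gap between the best and the second best partition is needed.
\end{rem}

The rate (\ref{eq:sharp}) is optimal up to logarithms, even for well-conditioned matrices and with unlimited computation.

\begin{thm}\label{thm:lower}
Let $p\ge6$, $n\ge1$ and $0\le\phi\le1/20$. For every estimator $\widehat\cP$ of a cut, there is a $\Sigma$ with eigenvalues in $[1/6,5]$ and $\phi_2\le\phi$ for which, with probability at least $1/4$,
\[
D(\widehat\cP)\ge\phi_2+c\Big(\sqrt{\frac\phi n}+\min\Big\{\frac pn,1\Big\}\Big).
\]
Here $c$ is an absolute constant.
\end{thm}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

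In particular, no method has uniformly vanishing excess loss when $n\le p$.

The graphical lasso partition is the common refinement of all cuts across which every $|S_{ij}|$ is at most $\lambda$. Our second procedure is an analogue for cuts of small information. The number of blocks is not fixed in advance.

\paragraph{Deterministic thresholding.} The input is a level $\delta\ge0$. Set $\eta=1/4$, and divide the data into $\lfloor\log_{4/3}p\rfloor+1$ equal batches. Groups are gradually set aside. In each round, let $U_1,\dots,U_m$ be the remaining groups and $L$ their union. For $\mathcal A\subset\{1,\dots,m\}$ put
\[
H(\mathcal A)=\sum_j\max\{\widehat w_{ij}:\mathcal A\text{ separates }i\text{ from }j\},
\]
with an empty maximum equal to zero. Call two groups equivalent if every $\mathcal A$ separating them has $H(\mathcal A)>2\delta$. Merge each equivalence class. Set aside each group $U$ that is alone in its class and has $\widetilde I(U;L\setminus U)\le20\delta+11\tau p$, where $\widetilde I(U;\emptyset)=0$.

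\begin{thm}\label{thm:all}
There is an absolute constant $C$ such that the following holds with probability at least $1-1/p$, for every $\Sigma\succ0$, $\delta\ge0$ and $n\ge Cp\log p$. The groups set aside form a partition $\widehat\cP_\delta$ of all the variables. It refines \emph{every} cut with $f(A)\le\delta$, and
\[
D(\widehat\cP_\delta)\le\big(|\widehat\cP_\delta|-1\big)\Big(27\delta+C\,\frac{p\log^2p}n\Big).
\]
\end{thm}
\begin{proof}See Appendix~\ref{pf:all}.\end{proof}

\begin{rem}
Suppose a machine can handle $p_{\max}$ variables, and some partition has blocks of at most that size, each with $f(B)\le\delta$. Then every block of $\widehat\cP_\delta$ fits on one machine, and any solver for (\ref{eq:gl}) can be run on it.
\end{rem}

\subsection{Related Work}
\citet{TWS} observed that the rule of \citet{MH} is single linkage clustering, and proposed other linkages. Their recovery guarantee assumes that $\Sigma$ is exactly block diagonal, with no small entries inside a block. \citet{DG} prove an oracle inequality for block diagonal models with bounded eigenvalues. Their oracle ranges over the partitions produced by thresholding, whereas ours ranges over all partitions with $r$ blocks. \citet{HDRB} use approximate blocks to speed up the solution of (\ref{eq:gl}). \citet{MG} look for exact independence by testing every cut.

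The function $f$ is symmetric and submodular. When $\Sigma$ is known, it can be minimized by the algorithm of \citet{Q}; see \citet{NJB} and \citet{HO}. Applied to $S$, that algorithm gives the maximum likelihood split, whose criterion has a bias of order $p^2/n$ on balanced cuts. Subtracting the bias destroys submodularity. Even with exhaustive search, a union bound over all corrected values (Lemma~\ref{lem:est} with $t$ of order $p$) leaves an error of order $p^{3/2}/n$. \citet{BW} study a related problem, in which a function is decomposed approximately from queries. We know of no earlier guarantee like Theorem~\ref{thm:main} with a nearly linear number of samples.

Several tools are borrowed. Repeating a random contraction until the optimal cut survives is Karger's idea \citep{KS}; versions for hypergraphs are in \citet{GKP} and \citet{CXY}. Those algorithms are handed the graph or hypergraph. Here a hypergraph has to be built from noisy data in every round, and it only bounds the true objective. The bias formula is classical, and Lemma~\ref{lem:est} uses the Maurey--Pisier argument \citep{P}. The $p/n$ term in Theorem~\ref{thm:lower} adapts the lower bound for independence testing of \citet{RISW}.

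\section{Computational Complexity}\label{sec:complexity}
The batch covariances cost $O(np^2)$ in all. The weight $w_{ij}$ is half the difference of two log-determinants: those of the covariances of $U_i$ given $U_{<j}\setminus U_i$ and given $U_{<j+1}\setminus U_i$. For fixed $j$, all of these come from two inverses and two Schur complements. A column therefore costs $O(p^3)$, and the array costs at most $O(p^4)$.

The function $H$ is the cut function of a hypergraph. Its hyperedges are the sets $\{j\}\cup\{i:\widehat w_{ij}>\theta\}$, weighted by Lebesgue measure in $\theta>0$, and there are at most $m^2$ of them. The equivalence classes can thus be found by maximum flows. Deterministic thresholding needs $O(\log p)$ such rounds.

Random thresholding uses $p^{O(2^kkK^2)}$ trials, which can be run in parallel. In case (a) this is $p^{O(1/\varepsilon^2)}$. The exponents given by our proof are very large. Theorem~\ref{thm:main} shows what polynomial time can achieve; it does not supply a practical algorithm.

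\section{Examples}\label{sec:examples}
The two examples are analytical. They show that neither standard method has the guarantee of Theorem~\ref{thm:main}, even for well-conditioned correlation matrices.

\subsection{Covariance thresholding}
Take three sets $Q_1,Q_2,Q_3$ of size $s=p/3\ge2$. Inside each, let $\Sigma$ be tridiagonal with diagonal $1$ and off-diagonal $1/4$. Set all entries between $Q_1$ and $Q_2$ to $1/(10s)$, one entry between $Q_2$ and $Q_3$ to $1/(5s)$, and the rest to zero. The eigenvalues lie in $[0.3,1.7]$, so (\ref{eq:mi}) gives
\[
f(Q_1)\ge\frac{0.01}{2(1.7)^2}>\frac1{600},\qquad\phi_2\le f(Q_3)\le\frac4{p^2}.
\]
Let $S=\Sigma$. The thresholded graph is connected if $\lambda<1/(10s)$, and has no edge leaving $Q_1$ otherwise. Every nontrivial partition on the graphical lasso path therefore costs more than $1/600$, which is at least $p^2/2400$ times the optimum.

\subsection{Maximum likelihood}
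Call a set of variables a \emph{chain} if its covariance is $(2^{-|i-j|})$. This matrix has eigenvalues in $[1/3,3]$. A cut that divides a chain separates two neighbours, so it costs at least $\frac12\log\frac43>0.14$.

Let $\Sigma$ consist of two independent chains of length $p/2$, so that $\phi_2=0$. Let $Cp\le n\le p^2/20$ with $C$ large. The bias at the true cut is at least $p^2/(8n)$. By Lemma~\ref{lem:est}, with probability at least $0.9$, the true cut has $\widehat I\ge2$, while cutting off an end of a chain has $\widehat I\le1$. The maximum likelihood split minimizes $\widehat I$. It then divides a chain, and loses at least $0.14$.

\section{Conclusions}\label{sec:con}
A Gaussian distribution has of order $p^2$ parameters, yet a nearly best way to cut it in two can be learned in polynomial time from a number of samples nearly linear in $p$. This holds whether or not its graph is sparse or disconnected. When the optimal loss is bounded, the excess loss matches the minimax rate up to logarithms.

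We have not closed that logarithmic gap, obtained the factor one when $\phi_2$ is unbounded, or removed the condition on $\phi_r$ for $r\ge3$. A fast algorithm with the guarantee of Theorem~\ref{thm:main} is also still missing.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Four lemmas}

\begin{lem}\label{lem:est}
Let $U,V,T$ be fixed disjoint sets, with $U,V$ nonempty. Let $N\ge4p$ and $2\le t\le N/4$. Then $|U||V|/(2N)\le b\le2|U||V|/N$. With probability at least $1-e^{-t}$, the estimate of $I=I(U;V\mid T)$ satisfies
\[
|\widetilde I-I|\le C\Big(\sqrt{\frac{It}N}+\frac{\sqrt{|U||V|t}+t}N\Big),
\]
where $C$ is absolute. In particular (\ref{eq:acc}) holds.
\end{lem}
\begin{proof}
The bounds on $b$ follow from $1/x\le\psi'(x)\le2/x$ for $x\ge1$. Up to scale, the sample covariance of $U\cup V$ given $T$ is Wishart with $\nu=N-|T|$ degrees of freedom. Bartlett's decomposition gives $\E\widehat I=I+b$.

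Put $d=|U|+|V|$. We may represent $\widehat I$ as
\[
\widehat I=\tfrac12\{\log\det(Q_U^\top WQ_U)+\log\det(Q_V^\top WQ_V)-\log\det(Q^\top WQ)\}.
\]
Here $W=G^\top G$, the matrix $G$ is $\nu\times d$ standard Gaussian, and $Q=(Q_U,Q_V)$ is fixed and invertible. Let $\Pi_U,\Pi_V$ be the orthogonal projections onto the ranges of $W^{1/2}Q_U$ and $W^{1/2}Q_V$. Differentiating in $G$,
\[
\nabla\widehat I=GW^{-1/2}(\Pi_U+\Pi_V-\mathrm{Id})W^{-1/2}.
\]
The columns of $GW^{-1/2}$ are orthonormal. Also
\[
\|\Pi_U+\Pi_V-\mathrm{Id}\|_F^2=2\tr(\Pi_U\Pi_V)\le4\widehat I,
\]
because $\tr(\Pi_U\Pi_V)$ is the sum of the squared sample canonical correlations. Hence $F=(\widehat I+1/N)^{1/2}$ satisfies $\|\nabla F\|_F\le1/\sigma_{\min}(G)$.

Let $h=\nu-d+1\ge3N/4$. By \citet[Proposition A.3]{HMT},
\[
\Pb\{1/\sigma_{\min}(G)>ue\sqrt\nu/h\}\le u^{-h}\qquad(u>0).
\]
So $1/\sigma_{\min}(G)$ has $L^q$ norm at most $C/\sqrt N$ for $2\le q\le N/4$.

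Let $G'$ be an independent copy of $G$, and put $G_\alpha=G\sin\alpha+G'\cos\alpha$. Since $\nu\ge2d$, almost surely every $G_\alpha$ has full rank. Thus
\[
F(G)-F(G')=\int_0^{\pi/2}\langle\nabla F(G_\alpha),\dot G_\alpha\rangle\,d\alpha,
\]
and $\dot G_\alpha$ is standard Gaussian and independent of $G_\alpha$. It follows that $\|F-\E F\|_q\le C\sqrt{q/N}$.

The case $q=2$ gives $\mathrm{Var}F\le C/N$. The case $q=t$ and Markov's inequality give $|F-\E F|\le C\sqrt{t/N}$ with probability at least $1-e^{-t}$. To finish, use
\[
|\widetilde I-I|=|F^2-\E F^2|\le2\,\E F\,|F-\E F|+|F-\E F|^2+\mathrm{Var}F
\]
and $(\E F)^2\le I+b+1/N$.
\end{proof}

When (\ref{eq:acc}) holds for the estimates of a round, we have
\begin{equation}\label{eq:what}
(1-2\eta)w_{ij}-2\tau\sqrt{|U_i||U_j|}\;\le\;\widehat w_{ij}\;\le\;w_{ij}.
\end{equation}

The next lemma proves the inequality in (\ref{eq:rowcol}). It also shows that the factor $2$ there falls to nearly $1$ when the rows are confined to a typical short interval.

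\begin{lem}\label{lem:budget}
Let $U_1,\dots,U_m$ partition a set $L$, and let $A$ and $B=L\setminus A$ be unions of groups. Let $A_j,B_j$ be their intersections with $U_1\cup\dots\cup U_j$, and put $g(j)=I(A_j;B_j)$. For each interval $\{s+1,\dots,s'\}$ there are numbers $\beta_j\ge0$ with
\[
\sum_j\beta_j=I(A;B)+g(s')-g(s)
\]
and the following property. Let $Y$ be a union of groups from the interval that lie on the side opposite to $U_j$, and that all precede $j$ or all follow $j$. Then
\begin{equation}\label{eq:budget}
I(Y;U_j\mid U_{<j}\setminus Y)\le\min\{\beta_j,\,I(A;B)\}.
\end{equation}
For the interval $\{1,\dots,m\}$, the $\beta_j$ on either side sum to $I(A;B)$.
\end{lem}
\begin{proof}
For $U_j\subset B$ define
\[
x_j=I(A_{j-1};U_j\mid B_{j-1}),\qquad y_j=I(A_{s'}\setminus A_j;U_j\mid U_{<j}),
\]
so that $y_j=0$ for $j\ge s'$. For $U_j\subset A$ exchange the roles of $A$ and $B$. In both cases $x_j=g(j)-g(j-1)$.

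For $U_j\subset B$ and $j\le s'$, the chain rule gives $x_j+y_j=I(A_{s'};U_j\mid B_{j-1})$. These terms sum to $g(s')$, and so do the terms with $U_j\subset A$. Since $\sum_{j\le s'}x_j=g(s')$, we get $\sum_jy_j=g(s')$. Thus $\beta_j=x_j1\{j>s\}+y_j$ has the stated sums, and $x_j,y_j\le I(A;B)$.

If the groups in $Y$ precede $j$, then $j>s$ and the left side of (\ref{eq:budget}) is at most $x_j$. If they follow $j$, it is at most $y_j$.
\end{proof}

Lemma~\ref{lem:budget} uses only the chain rule. The factor one in (\ref{eq:sharp}) comes from a property of Gaussians: several vectors cannot carry the same information about another unless they are strongly dependent.

\begin{lem}\label{lem:gauss}
Let $Y=(Y_1,\dots,Y_q)$ and $Z$ be jointly Gaussian and nondegenerate. Put $J=I(Y;Z)$ and $e_i=I(Y_i;(Y_{-i},Z))$. Let either $a_i=I(Y_i;Z)$ for all $i$, or $a_i=I(Y_i;Z\mid Y_{-i})$ for all $i$.
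\begin{enumerate}
\item[(i)] If $q=2$ and $e_1,J\le\Lambda$, then $\min(a_1,a_2)\le(1-e^{-4\Lambda}/4)J$.
\item[(ii)] If $\sum_ie_i\le1/12$ and $J\le1/12$, then $\sum_ia_i\le4J$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Gamma$ be the covariance of $(Y,Z)$. By Jacobi's identity $\det(\Gamma^{-1})_T=\det\Gamma_{T^c}/\det\Gamma$, replacing $\Gamma$ by $\Gamma^{-1}$ preserves $J$ and the $e_i$, and exchanges the two definitions of $a_i$. It suffices to prove each part for one definition.

Standardize each $Y_i$ and $Z$ to have identity covariance. Let $\Omega=\mathrm{Cov}(Y)$ and $X=\mathrm{Cov}(Y,Z)$, with row blocks $X_i$. The canonical correlations $\rho_l$ of $Y$ and $Z$ are the singular values of $\Omega^{-1/2}X$. Those of $Y_i$ and $Z$ are the singular values of $X_i$.

(i) The largest canonical correlation $\rho$ of $Y_1$ and $Y_2$ has $1-\rho^2\ge e^{-2\Lambda}$. So the smallest eigenvalue of $\Omega$ is $1-\rho\ge e^{-2\Lambda}/2$. Also $2J\le\sum_l\rho_l^2/(1-\rho_l^2)\le e^{2\Lambda}\sum_l\rho_l^2$. Therefore
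\[
I(Y_1;Z)+I(Y_2;Z)\ge\tfrac12\|X\|_F^2\ge\tfrac14e^{-2\Lambda}\sum_l\rho_l^2\ge\tfrac12e^{-4\Lambda}J.
\]
Now use $I(Y_i;Z\mid Y_{-i})=J-I(Y_{-i};Z)$.

(ii) The eigenvalues $\mu$ of $\Omega$ average to one, so
\[
\tfrac12\sum_\mu(\mu-1-\log\mu)=-\tfrac12\log\det\Omega\le\sum_ie_i\le\tfrac1{12}.
\]
Hence every $\mu$ is at most $2$, and $\|X\|_F^2\le2\sum_l\rho_l^2\le4J\le1/3$. Since $-\frac12\log(1-x)\le x$ on $[0,1/2]$, we have $I(Y_i;Z)\le\|X_i\|_F^2$. Sum over $i$.
\end{proof}

We apply Lemma~\ref{lem:gauss} to the groups in a set $Y$ as in Lemma~\ref{lem:budget}, with $Z=U_j$, conditionally on $U_{<j}\setminus Y$. Whether the groups precede or follow $j$, we then have
\begin{equation}\label{eq:apply}
a_i=w_{ij},\qquad e_i\le f(U_i),\qquad J\le\min\{\beta_j,I(A;B)\}.
\end{equation}

For the last lemma, fix a partition $\cP^*$ whose blocks are unions of the current groups. Row $i$ is \emph{foreign} to column $j$ if $U_i$ and $U_j$ lie in different blocks. Call an interval \emph{good} if it contains at least $m/(4K)$ small rows, and there are numbers $0\le c_j\le z_j$ such that:
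\begin{enumerate}
\item[(G1)] $\sum_jc_j\le1-2/K$ and $\sum_jz_j\le k$;
\item[(G2)] for each $j$, the small rows of the interval that are foreign to $j$ have $v_{ij}\le z_j$, and all but at most $k$ of them have $v_{ij}\le c_j$.
\end{enumerate}

\begin{lem}\label{lem:round}
Suppose $m\ge m_0$ and one of the $K$ intervals is good. With probability at least $e^{-3kK}$ over steps 3 and 4, no link joins different blocks of $\cP^*$, and the number of groups falls by at least $m/(2^{k+8}K)$.
\end{lem}
\begin{proof}
The good interval is chosen with probability $1/K$; condition on this. Let $E_j$ be the set of active rows foreign to $j$ with $v_{ij}>c_j$. Consider the independent events
\[
\mathcal G_j=\{\theta_j\ge z_j\}\cup\{\theta_j\ge c_j\text{ and }\xi_{ij}=0\text{ for all }i\in E_j\}.
\]
On $\mathcal G_j$ no foreign row is linked to $j$. Also $e^{-Kz_j}\le\Pb(\mathcal G_j)\le e^{-Kc_j}$. So all the $\mathcal G_j$ hold with probability at least $e^{-kK}$. Condition on them too; the columns stay independent.

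An active row $i\notin E_j$ is now linked to $j$ with probability at least
\[
2^{-k-1}\,\Pb(c_j\le\theta_j<v_{ij})\,e^{Kc_j}=2^{-k-1}\big(1-e^{-K(v_{ij}-c_j)_+}\big).
\]
Rows sum to one, so (G1) gives
\[
\sum_{j:\,i\notin E_j}(v_{ij}-c_j)_+\ge\frac2K-\sum_{j:\,i\in E_j}v_{ij}.
\]
The subtracted terms total at most $k\sum_jz_j\le k^2$ over all rows. Hence the left side is at least $1/K$ for all but $k^2K\le m/(8K)$ active rows. This leaves at least $m/(8K)$ rows.

For each of these rows, subadditivity of $1-e^{-x}$ shows that the link probabilities sum to at least $2^{-k-1}(1-e^{-1})\ge2^{-k-2}$. The row therefore gets a link with probability at least $2^{-k-3}$. So with probability at least $2^{-k-4}$, at least a fraction $2^{-k-4}$ of these rows get a link. The number of groups falls by at least half the number of linked rows. Finally, $K^{-1}e^{-kK}2^{-k-4}\ge e^{-3kK}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
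\begin{proof}
Fix an optimal partition $\cP^*$, and write $\phi=\phi_r$. The numbers of trials, estimates and listed partitions are at most $p^C$. This gives the running time and $t\le C\log p$. The assumption on $n$ ensures $N\ge4p$ and $t\le N/4$.

The groups entering a round are independent of its batch, and the list is independent of the held-out data. So with probability at least $1-1/(2p)$, the bound of Lemma~\ref{lem:est} holds for every estimate made. Call this event $\mathcal E$, and put
\[
\gamma=3K\tau p\le Cp\log^2p/n.
\]
At least $m/2$ rows are small, and $\sum_j\sqrt{|U_j|}\le\sqrt{pm}$. On $\mathcal E$, (\ref{eq:rowcol}) and (\ref{eq:what}) give $d_i\ge(1-2/K)f(U_i)-3\tau p$ for a small row. Hence
\begin{equation}\label{eq:v}
v_{ij}\le\frac{w_{ij}}{(1-3/K)f(U_i)}\qquad\text{if row $i$ is small and }f(U_i)\ge\gamma.
\end{equation}

Call an $r$-block partition \emph{acceptable} if its price is at most $\max\{(1+15/K)\phi,r\gamma\}$ in case (a), or at most $\max\{\phi,r\gamma\}$ in cases (b) and (c).

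\medskip\noindent\emph{Claim.} On $\mathcal E$, consider a round in which $m\ge m_0$ and the blocks of $\cP^*$ are unions of groups. Either step 1 lists an acceptable partition, or some interval is good.

\medskip\noindent\emph{Cases (a) and (b).} Let $f_0=\min_if(U_i)\ge\phi$. We may assume $f_0\ge\gamma$, since otherwise an acceptable cut is listed.

Apply Lemma~\ref{lem:budget} to the cut $\cP^*$. The increments of $g$ over the $K$ intervals are nonnegative and sum to $\phi$. So at most $K/8$ intervals have increment above $8\phi/K$. Each interval has at most $2m/K$ rows, so these contain at most $m/4$ rows in all. One of the other intervals therefore contains at least $m/(4K)$ small rows. For this interval put
\[
z_j=\frac{\beta_j}{(1-3/K)f_0},\qquad\text{so that}\qquad\sum_jz_j\le\frac{1+8/K}{1-3/K}\,\frac\phi{f_0}\le\Big(1+\frac{12}K\Big)\frac\phi{f_0}\le k.
\]
By (\ref{eq:budget}) and (\ref{eq:v}), its small rows foreign to $j$ have $v_{ij}\le z_j$.

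If $f_0\ge(1+15/K)\phi$, then $\sum_jz_j\le1-2/K$, and the interval is good with $c_j=z_j$. Suppose instead that $f_0<(1+15/K)\phi$. In case (a) an acceptable cut is then listed.

In case (b), put $\kappa=e^{-8\Lambda}/4$ and $c_j=(1-\kappa)z_j$. Since $\kappa\ge25/K$, condition (G1) holds. By (\ref{eq:v}), a small foreign row of the interval with $v_{ij}>c_j$ has
\[
\frac{w_{ij}}{f(U_i)}>\frac{(1-\kappa)\beta_j}{f_0}.
\]
As $f(U_i)\ge f_0$, this gives $w_{ij}>(1-\kappa)\beta_j$. As $w_{ij}\le\beta_j$, it also gives $f(U_i)<f_0/(1-\kappa)\le2\Lambda$. By (\ref{eq:apply}), two such rows preceding $j$, or two following $j$, would contradict Lemma~\ref{lem:gauss}(i) with $2\Lambda$ in place of $\Lambda$. So there are at most two such rows, and (G2) holds.

\medskip\noindent\emph{Case (c).} Call the $r-2$ rows with the smallest $f(U_i)$ \emph{low}, and let $f_0$ be the smallest value among the other rows. Step 1 lists a partition of price at most $(r-1)f_0$. So $\phi\le rf_0$, and we may assume $f_0\ge\gamma$.

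Choose any interval with at least $m/(4K)$ small rows. If $U_j$ lies in the block $B$ of $\cP^*$, take $\beta_j$ from Lemma~\ref{lem:budget} for the cut $\{B,B^c\}$ and the full interval $\{1,\dots,m\}$. Then $\sum_j\beta_j=\sum_Bf(B)\le r\phi$. Put
\[
c_j=\frac{\beta_j}{2r\phi},\qquad z_j=c_j+\frac{2\beta_j}{f_0}+\sum_{i\text{ low}}v_{ij},
\]
with $c_j=0$ if $\phi=0$. Then $\sum_jc_j\le1/2$ and $\sum_jz_j\le1/2+2r^2+r\le k$, which gives (G1). By (\ref{eq:budget}) and (\ref{eq:v}), every small foreign row has $v_{ij}\le z_j$.

Consider a small foreign row that is not low and has $v_{ij}>c_j$. There is none if $\phi=0$. Otherwise $2w_{ij}/f(U_i)>\beta_j/(2r\phi)$. Since $w_{ij}\le\beta_j$ and $f(U_i)\ge\phi/r$, we get
\[
f(U_i)<4r\phi,\qquad w_{ij}>\frac{\beta_j}{4r^2}.
\]
Suppose $16r^2$ such rows all precede $j$, or all follow it. In (\ref{eq:apply}) they have $\sum_ie_i\le64r^3\phi\le1/12$ and $J\le\phi\le1/12$, but $\sum_ia_i>4\beta_j\ge4J$. This contradicts Lemma~\ref{lem:gauss}(ii). Counting the low rows too, there are at most $32r^2+r\le k$ exceptions in (G2). The claim is proved.

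\medskip\noindent\emph{The list.} Call a round \emph{regular} if $m\ge m_0$, the blocks of $\cP^*$ are unions of groups, and some interval is good. Call a trial \emph{lucky} if the event of Lemma~\ref{lem:round} occurs in each of its regular rounds. Given any data, the trials are independent, and each is lucky with probability at least $e^{-3kKR}$. So some trial is lucky with probability at least $1-1/(2p)$. Assume this and $\mathcal E$.

In a lucky trial, $R-1$ regular rounds would leave at most two groups. So the trial has a first round that is not regular. At that round the blocks of $\cP^*$ are still unions of groups. If $m<m_0$, then $\cP^*$ itself is listed. Otherwise the claim applies. In both cases the list contains an acceptable partition; let $D_0$ be its price.

\medskip\noindent\emph{Selection.} Put $u=t/n$. By Lemma~\ref{lem:est} and (\ref{eq:D}), every listed price $D$ is estimated to within $C(\sqrt{Du}+pu)$. Therefore
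\[
D(\widehat\cP)-C\sqrt{D(\widehat\cP)u}\le D_0+C\sqrt{D_0u}+2Cpu.
\]
Solving this quadratic inequality gives $D(\widehat\cP)\le D_0+C(\sqrt{D_0u}+pu)$. In cases (b) and (c), substitute $D_0\le\phi+r\gamma$ to get (\ref{eq:sharp}). In case (a), use $C\sqrt{D_0u}\le D_0/K+C^2Ku$ and $(1+1/K)(1+15/K)\le1+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
\begin{proof}
Divide the variables into three chains $Q_1,Q_2,Q_3$, each of length at least $s=\lfloor p/3\rfloor\ge2$. Any cut that divides a chain costs more than $0.14$. Work in coordinates in which each chain has identity covariance. We couple the chains by matrices of norm at most $1/2$, which keeps the eigenvalues of $\Sigma$ in $[1/6,5]$. It suffices to obtain the two terms separately.

\medskip\noindent\emph{The term $\min\{p/n,1\}$.} Let $\rho^2=\min\{1/5,s/(10n)\}$. Let $u,v$ be independent random unit vectors with uniform entries $\pm s^{-1/2}$ on $s$ fixed coordinates. Under the first hypothesis, $Q_1$ and $Q_2$ have cross-covariance $\rho uv^\top$, and $Q_3$ is independent of both. Under the second, the roles of $Q_1$ and $Q_3$ are exchanged. In each case $\phi_2=0$, and every cut except the optimal one costs at least $\rho^2/2$. The two optimal cuts differ.

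Compare either mixture over $(u,v)$ with the law of three independent chains. With $(u',v')$ an independent copy of $(u,v)$, a Gaussian integral gives
\begin{align*}
1+\chi^2&=\E\big(1-\rho^2\langle u,u'\rangle\langle v,v'\rangle\big)^{-n}\\
&\le\E\exp\big\{n\rho^2(\langle u,u'\rangle^2+\langle v,v'\rangle^2)\big\}\le\Big(1-\frac{2n\rho^2}s\Big)^{-1}\le\frac54.
\end{align*}
Here we used that the two inner products are independent and sub-Gaussian with variance proxy $1/s$. Each mixture is thus within total variation $1/4$ of that law, and the mixtures are within $1/2$ of each other. Under one of them the estimator misses the optimal cut with probability at least $1/4$. The same then holds for some fixed $(u,v)$.

\medskip\noindent\emph{The term $\sqrt{\phi/n}$.} Define $\rho\ge0$ by $-\frac12\log(1-\rho^2)=\phi$, so that $\phi\le\rho^2\le1/10$. Let $\Delta=c/\sqrt n$ with $c\le1/10$. Correlate one coordinate of $Q_2$ with a coordinate of $Q_1$, and another with a coordinate of $Q_3$. Let the two correlations be $(\rho,\rho+\Delta)$ under the first hypothesis and $(\rho+\Delta,\rho)$ under the second.

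In each case $\phi_2=\phi$, and every cut except the optimal one costs at least $\phi+\rho\Delta$. Again the optimal cuts differ. The Kullback--Leibler divergence between the two samples is at most $Cn\Delta^2$, which is at most $1/2$ for small $c$. By Pinsker's inequality their total variation distance is at most $1/2$, and we conclude as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{pf:all}
\begin{proof}
As in Appendix~\ref{pf:main}, with probability at least $1-1/p$ the bound (\ref{eq:acc}) holds for every estimate made, with $\tau\le C\log^2p/n$. Work on this event, and write $f_L(U)=I(U;L\setminus U)$.

Let $f(A)\le\delta$, and suppose $A\cap L$ is a union of groups, with index set $\mathcal A$. This holds at the start. By Lemma~\ref{lem:budget} and (\ref{eq:what}),
\[
H(\mathcal A)\le2f_L(A\cap L)\le2\delta.
\]
So no merge crosses the cut. By induction, every group ever formed lies in $A$ or in $A^c$.

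Next we bound the number of rounds. The hypergraph cut function $H$ is symmetric and submodular, so it has a Gomory--Hu tree \citep{GR}. This is a tree on $\{1,\dots,m\}$ in which deleting any edge gives a cut that minimizes $H$ among the cuts separating the ends of that edge.

Suppose $i$ is alone in its class. Then each tree edge at $i$ gives a cut of value at most $2\delta$. The complement of $\{i\}$ is the union of the branches at $i$. By subadditivity, $d_i\le H(\{i\})\le2\delta\deg(i)$, where $\deg$ is the degree in the tree. Summing, and using (\ref{eq:what}) with $\eta=1/4$,
\[
\sum_{i\text{ alone}}f_L(U_i)\le2\sum_{i\text{ alone}}d_i+4\tau\Big(\sum_j\sqrt{|U_j|}\Big)^2\le(8\delta+4\tau p)\,m.
\]
So at most $m/2$ of the groups that are alone have $f_L(U_i)>16\delta+8\tau p$. By (\ref{eq:acc}), all the other groups that are alone are set aside. Every group that is not alone is merged with another. Hence at most $3m/4$ groups enter the next round, and none remains after the last.

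Finally, (\ref{eq:acc}) shows that a group $U$ that is set aside has
\[
f_L(U)\le\tfrac43\big(20\delta+11\tau p+\tfrac12\tau p\big)\le27\delta+16\tau p.
\]
Order the blocks by the round in which they are set aside. Each term of (\ref{eq:D}) is then at most $27\delta+16\tau p$, which completes the proof.
\end{proof}

\end{document}
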